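# HardNet Sweeps: Exact Enforcement of Affine Constraints Beyond Full Row Rank, and Its Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The HardNet-Aff layer of Min and Azizan enforces input-dependent constraints $l(x)\le A(x)y\le u(x)$ on a network output $y\in\mathbb R^n$ in closed form. It requires $A$ to have full row rank, and its error bound grows linearly with the condition number $\kappa$ of $A$. We show that composing copies of this layer removes both limitations. Let $A$ have $m$ rows and rank $r$. Applying HardNet-Aff once to each row basis, in the order of a binary counter, enforces every feasible system exactly. This takes at most $\binom mr$ layers and involves no feasibility test or selection step. When $m=r+1$, at most $m$ layers suffice, whereas existing general-purpose closed-form layers list exponentially many candidates. Running through all independent row sets instead gives a 1-Lipschitz map. For almost every $A$, both layer counts are exactly optimal among fixed compositions of HardNet-Aff layers that handle all feasible two-sided bounds. We also prove worst-case lower bounds for all bounded-depth layers built from rational arithmetic, comparisons and pseudoinverses. They need width $\binom mr^{\Omega(1)}$ when $r,m-r\ge6$. At polynomial width, they amplify errors by $\kappa/\mathrm{poly}(n)$ even under full row rank.

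## 1 Introduction

A network that controls a physical system or replaces an optimization solver must often satisfy constraints that change with its input. HardNet-Aff (Min and Azizan, 2024) achieves this for two-sided affine constraints. It clips the constraint values to their bounds and maps the correction back through a pseudoinverse. The output is exactly feasible, and the layer can be trained end to end.

The layer has two limitations. First, the constraint rows must be linearly independent, which already excludes a box with one additional budget constraint. Second, the known bound on the error after enforcement is $1+2\kappa$ times the error before enforcement.

Later general-purpose methods remove the rank condition by changing the mechanism. They either iterate toward feasibility or list candidate points and select a feasible one. We ask:

*How far can the original layer be pushed by composition, and can another closed form do better?*

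Composition looks unpromising, since enforcing one group of constraints can break another. Alternating orthogonal projections, for example, need not terminate even for two constraints. HardNet-Aff, however, preserves the value of every constraint in its group that is already satisfied. With the right ordering of the groups, this property yields exact feasibility after a single pass.

**Contributions.** For a feasible system with $m$ rows and rank $r$, we prove the following.

- **Exact enforcement without a rank condition.** At most $\binom mr$ HardNet-Aff layers suffice (Theorem 4). This is polynomial in $m$ when $r$ or $m-r$ is bounded.
- **An error bound free of the condition number.** At most $\sum_{j=1}^r\binom mj$ layers give a 1-Lipschitz map (Theorem 5), and hence universal approximation (Corollary 7).
- **Exact optimality.** For almost every $A$, no shorter fixed composition of these layers gives the respective guarantee for all feasible two-sided bounds (Theorem 9).
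- **Limits on other closed forms.** For bounded-depth layers using rational arithmetic and comparisons, the worst-case width is $\binom mr^{\Theta(1)}$ when $r,m-r\ge6$ (Theorem 11). In the same model, worst-case error amplification is linear in $\kappa$ unless the width is exponential in the output dimension (Theorem 12).

## 2 Related Work

**Closed-Form Layers.** Chen et al. (2023) design repair layers for particular constraints in power systems. The closest general result is CAffNet (Zhao et al., 2026a). It projects onto the flats defined by subsets of the inequalities, tests the resulting points, and selects the nearest feasible one. CAffNet-Lite (Zhao et al., 2026b) keeps only the smallest and largest subsets. Both treat a two-sided constraint as two inequalities. Even after discarding subsets that contain both sides of a row, they list at least $2^n\binom mn$ candidates. For $n=100$ and $m=101$, this exceeds $2^{100}$, while our construction uses at most 101 layers. For one-sided systems our counts are comparable to theirs, and the gain is the absence of testing and selection.

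**Table 1.** Enforcing $m$ two-sided constraints of rank $r$ on $n\le 2m$ outputs.

| Method | Rank condition | Feasibility | Row subsets used | Selects among candidates |
|---|---|---|---|---|
| HardNet-Aff | $r=m$ | Exact | $1$ | No |
| HardNet++ | None | Asymptotic | One, iterated | No |
| CAffNet | None | Exact | $\sum_{j=1}^n\binom{2m}j$ | Yes |
| CAffNet-Lite | None | Exact | $2m+\binom{2m}n$ | Yes |
| Basis sweep (this paper) | None | Exact | $\le\binom mr$ | No |
| Full sweep (this paper) | None | Exact | $\le\sum_{j=1}^r\binom mj$ | No |

**Iterative and Sequential Layers.** DC3 (Donti et al., 2021), Πnet (Grontas et al., 2025) and HardNet++ (Goertzen et al., 2026a,b) repeat a correction step, and their general feasibility guarantees are asymptotic. PoSafeNet (Wong et al., 2026) composes projections onto single halfspaces according to priorities.

**Recursive Linear Programming.** Our correctness proof uses the recursion behind Seidel's (1991) algorithm: solve without the last constraint and, if it is violated, solve again on its boundary. Murty's (1974) least-index method has a similar structure. Adaptive algorithms for a box with a fixed number of extra constraints are also known (Megiddo and Tamir, 1993). These algorithms branch on the data. Our observation is that HardNet-Aff carries out the recursion without branching and handles both sides of a constraint at once.

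**Depth Lower Bounds.** Section 5.2 follows Mulmuley's (1999) strategy of deriving depth lower bounds from parametric problems with many breakpoints. Polytopes with this behavior were constructed by Amenta and Ziegler (1999) and Rörig et al. (2009). We count oscillations as in Telgarsky (2016), and our hard instance adapts the relation between sawtooth functions and the parabola used by Yarotsky (2017). Moran and Rashtchian (2015) prove lower bounds for deciding linear feasibility with bounded-depth Boolean circuits, a different model.

## 3 Preliminaries

### 3.1 Notation

We usually fix the network input $x$ and omit it. Let $A\in\mathbb R^{m\times n}$ have rows $a_i^\top$ and rank $r\ge1$. Unmarked norms are Euclidean or spectral. We write $A^+$ for the Moore–Penrose pseudoinverse and $\kappa(A)=\|A\|\|A^+\|$.

For $I\subseteq[m]=\{1,\dots,m\}$, let $A_I$ be the submatrix with rows in $I$. The set $I$ is *independent* if these rows are linearly independent, and a *basis* if also $|I|=r$. Given bounds $l,u$, define

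$$\mathcal C_I=\{y:l_I\le A_Iy\le u_I\},\qquad \mathcal C=\mathcal C_{[m]}.$$

We allow $l_i=u_i$, $l_i=-\infty$ and $u_i=\infty$.

**Assumption 1.** The bounds are feasible, that is, $\mathcal C\neq\emptyset$.

An *enforcement layer* for $A$ is a map $\mathcal P(y)=\mathcal P(y;l,u)$ whose value lies in $\mathcal C$ for every $y$ and all feasible bounds. Its *amplification* is the least $K\in[0,\infty]$ such that

$$\|\mathcal P(y)-w\|\le K\|y-w\|\tag{1}$$

for all feasible bounds, all $y$ and all $w\in\mathcal C$. In applications, $y=f_\theta(x)$ is the raw output and $w$ is the target value.

### 3.2 The HardNet-Aff Layer

Let $\operatorname{clip}$ replace each constraint value by the nearest point of its interval $[l_i,u_i]$. For an independent set $I$, the HardNet-Aff layer is

$$H_I(y)=y+A_I^+\big[\mathsf{ReLU}(l_I-A_Iy)-\mathsf{ReLU}(A_Iy-u_I)\big].$$

The bracket equals $\operatorname{clip}(A_Iy)-A_Iy$. Since $A_IA_I^+$ is the identity,

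$$A_IH_I(y)=\operatorname{clip}(A_Iy).\tag{2}$$

This is the parallel projection property of Min and Azizan (2024). The layer maps into $\mathcal C_I$ and fixes every point of $\mathcal C_I$, so $H_I\circ H_I=H_I$. Their universal approximation proof shows that $H_{[m]}$ has amplification at most $1+2\kappa(A)$ when $r=m$.

## 4 Sweeps of HardNet-Aff Layers

### 4.1 The Basis Sweep: Removing the Rank Condition

**Definition 2.** A *stack* is a composition $H_{I_T}\circ\dots\circ H_{I_1}$ whose sequence of independent sets may depend on $A$ but not on $y,l,u$. The *sweep* of a family $\mathcal S$ of independent sets is the stack that uses each $I\in\mathcal S$ once, in increasing order of $\sum_{i\in I}2^{i-1}$. The *basis sweep* uses all bases. The *full sweep* uses all nonempty independent sets.

**Example 3.** For the constraints $y_1\ge0$, $y_2\ge0$ and $y_1+y_2\le1$, the basis sweep acts on $(3,-1)$ by

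$$(3,-1)\xrightarrow{H_{\{1,2\}}}(3,0)\xrightarrow{H_{\{1,3\}}}(3,-2)\xrightarrow{H_{\{2,3\}}}(1,0).$$

The second layer breaks a constraint that the first had repaired, yet the final point is feasible.

The outcome is always feasible, including for degenerate systems and sets with empty interior. The proof is in Appendix A.1.

**Theorem 4 (Exact Enforcement).** *Under Assumption 1, the sweep of any family of independent sets that contains all bases maps $\mathbb R^n$ into $\mathcal C$ and fixes every point of $\mathcal C$. In particular, every $A$ has an enforcement layer that is a stack of at most $\binom mr$ HardNet-Aff layers.*

For fixed $A$, a sweep is an ordinary residual ReLU network. It is therefore continuous and piecewise affine in $y$ and the finite bounds, and one can backpropagate through it directly. If $m=r+k$, the basis sweep has at most $m^k$ layers. For $k=0$, it is HardNet-Aff.

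### 4.2 The Full Sweep: Removing the Condition Number

A single $H_I$ can have an arbitrarily large Lipschitz constant. In the full sweep, however, each layer receives only points that it either fixes or projects orthogonally. Appendix A.2 proves this and deduces the following.

**Theorem 5 (Nonexpansiveness).** *Under Assumption 1, the full sweep is 1-Lipschitz in $y$. In particular, its amplification is at most 1 for every $A$.*

When the full sweep is too long, we can control the error of the basis sweep by first tightening the bounds. Put $z=Ay$ and

$$\rho=\min_{w\in\mathcal C}\|Aw-z\|_\infty,\qquad l_i'=\max(l_i,z_i-\rho),\qquad u_i'=\min(u_i,z_i+\rho).$$

The *tightened basis sweep* is the basis sweep run with $l',u'$. Appendix A.3 proves the next two statements.

**Proposition 6.** *The tightened basis sweep is an enforcement layer with amplification at most $1+\sqrt m\,\kappa(A)$. Under Assumption 1, $\rho$ is a maximum of at most $1+2m\binom m{r+1}$ explicit terms, given in (5).*

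**Corollary 7 (Universal Approximation).** *Let Assumption 1 hold for every $x\in\mathcal X$. Suppose $\mathcal F_{\rm NN}$ universally approximates a class $\mathcal F$ in the sup norm, or in an $L^p$ norm with $A,l,u$ measurable. Let $\mathcal P$ be either*

1. *the full sweep, or*
2. *the tightened basis sweep, where $\mathcal X$ is compact and $A(x)$ is continuous with constant rank.*

*Then the functions $x\mapsto\mathcal P(f(x))$, $f\in\mathcal F_{\rm NN}$, satisfy the constraints everywhere. They universally approximate the feasible members of $\mathcal F$ in the same norm.*

**Remark 8.** These layers are continuous in the raw output. As functions of $x$, they may be discontinuous where the family of independent sets of $A(x)$ changes.

## 5 Lower Bounds

### 5.1 Optimality Among Stacks

Call $A$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic. For such a matrix, $r=\min(m,n)$ and all sets of at most $r$ rows are independent. The next theorem allows any ordering and any repetition of layers; see Appendix A.4.

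**Theorem 9 (Exact Layer Counts).** *Let $A$ be generic. A stack that is an enforcement layer for $A$ contains $H_B$ for every basis $B$. If its amplification is at most 1, it contains $H_I$ for every nonempty independent set $I$. The minimum numbers of layers for these two tasks are therefore exactly*

$$\binom mr\qquad\text{and}\qquad\sum_{j=1}^r\binom mj.$$

*This remains true if only finite bounds are considered.*

Structured matrices or restricted families of bounds may admit shorter stacks. However, a single schedule that serves an open set of matrices must serve a generic one.

### 5.2 Limits on General Closed Forms

We now allow layers that need not resemble HardNet-Aff. All bounds in this subsection are finite.

**Definition 10.** A *closed form* of depth $L\ge1$ and width $S\ge2$ is a composition of $L$ stages applied to $(y,l,u)$. Each stage maps its input $v$ to at most $S$ numbers. Each number has the form $\mathbb 1\{p(v)>0\}$ or $p(v)/p'(v)$, where $p,p'$ are real polynomials of degree at most $S$. Division by zero returns zero. The polynomials may depend arbitrarily on $A$.

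Any preprocessing of $A$, such as rescaling or factorization, is thus free. ReLU layers, sorting and selection among candidates take a constant number of stages and polynomial width. So does the pseudoinverse of a data-dependent matrix $M$: the signs of the coefficients of the characteristic polynomial of $MM^\top$ determine the rank, and for each rank there is a rational formula (Decell, 1965). Square roots and transcendental functions of the data are not included.

The first result shows that $\binom mn$ also governs this larger class. The lower bound holds even for layers that only return some nearly feasible point.

**Theorem 11 (Width).** *Let $\min(n,m-n)\ge6$. There is a matrix $A\in\mathbb Z^{m\times n}$ of rank $n$ with the following property. If a closed form of depth $L$ and width $S$ violates each constraint by at most $\binom mn^{-20}$ for all feasible bounds, then*

$$S>\binom mn^{1/(270L^2)}.$$

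*Conversely, every $m\times n$ matrix of rank $n$ has an exact closed-form enforcement layer of depth 2 and width $3m\binom mn$.*

The second result concerns the setting of Min and Azizan (2024) itself, where feasibility is easy.

**Theorem 12 (Condition Number).** *Let $\kappa\ge2$ and $n\ge90L^2\log_2S$. There is a matrix with $n$ columns, full row rank and condition number $\kappa$ for which every closed-form enforcement layer of depth $L$ and width $S$ has amplification at least*

$$\kappa/S^{300L^2}.$$

At bounded depth and polynomial width, the bound $1+2\kappa$ is therefore optimal in the worst case up to a polynomial factor in $n$. For fixed $n$, a guarantee of $o(\kappa)$ at depth $L$ requires $S>2^{n/(90L^2)}$. Both theorems are proved in Appendices A.5–A.7. We have not optimized their constants.

## 6 Conclusion

One ordered pass of HardNet-Aff layers enforces any feasible affine system, and a longer pass does so without amplifying errors. For generic matrices, neither pass can be replaced by a shorter stack. Other closed forms of bounded depth also pay for dependent rows and for poor conditioning.

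The results are theoretical, and we have not studied training or floating-point behavior. The sweeps are superpolynomially long in the worst case when both $r$ and $m-r$ grow. Our lower bounds do not exclude general closed forms of polynomial depth and width. It would be useful to know which structured matrices, such as the banded matrices of predictive control, admit short stacks.

## Appendix A. Proofs

### A.1 Proof of Theorem 4

Add $\emptyset$ to the family $\mathcal S$, with $H_\emptyset$ the identity. For $0\le j\le m$ and $F\subseteq\{j+1,\dots,m\}$, let $R_{j,F}$ be the sweep of the *block* $\{I\in\mathcal S:I\setminus[j]=F\}$. An empty block gives the identity. Write $F+j=F\cup\{j\}$. The binary order gives

$$R_{j,F}=R_{j-1,F+j}\circ R_{j-1,F}.\tag{3}$$

For independent $F$, we use two terms.

- The pair $(j,F)$ is *complete* if $\mathcal S$ contains every maximal independent subset of $F\cup[j]$ that includes $F$.
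- A point $y$ is *admissible* for $(j,F)$ if some $w\in\mathcal C_{F\cup[j]}$ has $A_Fw=A_Fy$.

An admissible point lies in $\mathcal C_F$. Every set in the block includes $F$, so by (2) the value $A_Fy$ stays constant throughout the block.

**Lemma 13.** *If $(j,F)$ is complete and $y$ is admissible for it, then $R_{j,F}(y)\in\mathcal C_{F\cup[j]}$.*

*Proof.* We use induction on $j$. For $j=0$, the point $y\in\mathcal C_F$ is fixed by $H_F$.

Let $j\ge1$, and let $w$ witness admissibility. Put $y'=R_{j-1,F}(y)$, so that $A_Fy'=A_Fw$. Let $\tau$ be the value $a_j^\top y'$ clipped to $[l_j,u_j]$. We claim that there is a point $w'$ with

$$w'\in\mathcal C_{F\cup[j]},\qquad A_Fw'=A_Fy',\qquad a_j^\top w'=\tau.\tag{4}$$

*Case 1: $a_j$ is outside the span of the rows in $F\cup[j-1]$.* Some direction is orthogonal to those rows but not to $a_j$. Move $w$ along it until the $j$th constraint value equals $\tau$. This gives $w'$.

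*Case 2: $a_j$ is in that span.* A maximal independent subset of $F\cup[j-1]$ is then also maximal in $F\cup[j]$, so $(j-1,F)$ is complete. The point $y$ is admissible for this pair, and induction gives $y'\in\mathcal C_{F\cup[j-1]}$. The segment from $y'$ to $w$ lies in this convex set, and $A_F$ is constant on it. Since $a_j^\top w\in[l_j,u_j]$, the number $\tau$ lies between $a_j^\top y'$ and $a_j^\top w$. Hence a point of the segment satisfies (4).

Now consider the second block in (3). If $F+j$ is dependent, this block is empty and $a_j$ is in the span of the rows in $F$. We are then in Case 2, and $a_j^\top y'=a_j^\top w$. Thus $y'\in\mathcal C_{F\cup[j]}$, as required.

If $F+j$ is independent, then $(j-1,F+j)$ is complete, so its block is nonempty. Let $I$ be its first set and put $y''=H_I(y')$. By (2), $A_Fy''=A_Fy'$ and $a_j^\top y''=\tau$. By (4), $y''$ is admissible for $(j-1,F+j)$. Idempotence of $H_I$ and induction give

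$$R_{j,F}(y)=R_{j-1,F+j}(y')=R_{j-1,F+j}(y'')\in\mathcal C_{F\cup[j]}.\qquad\square$$

If $\mathcal S$ contains all bases, then $(m,\emptyset)$ is complete. Under Assumption 1, every point is admissible for it, so the sweep maps into $\mathcal C$. Each layer fixes $\mathcal C$ pointwise, and hence so does the sweep. ∎

### A.2 Proof of Theorem 5

For the full sweep, every pair $(j,F)$ with $F$ independent is complete. Fix the bounds. Call $y$ *tight on $F$* if $a_i^\top y\in\{l_i,u_i\}$ for all $i\in F$. A *boundary flat* is a set $\{v:A_Iv=b\}$, where $I$ is independent and each $b_i$ is a finite member of $\{l_i,u_i\}$. There are finitely many boundary flats.

We claim that if $y$ is admissible for $(j,F)$ and tight on $F$, then every layer in the evaluation of $R_{j,F}(y)$ either fixes its input or projects it orthogonally onto a boundary flat.

For $j=0$, the input is fixed. For $j\ge1$, induction covers the first block in (3), and Lemma 13 gives $y'=R_{j-1,F}(y)\in\mathcal C_{F\cup[j-1]}$. If $y'$ satisfies constraint $j$, all remaining layers fix it.

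Otherwise, the proof of Lemma 13 shows that $F+j$ is independent. The first set of the second block is then $F+j$ itself, and its layer returns

$$y''=y'+A_{F+j}^+(b-A_{F+j}y'),\qquad b=\operatorname{clip}(A_{F+j}y').$$

Every entry of $b$ is a bound, because $y'$ is tight on $F$ and violates constraint $j$. So $y''$ is the orthogonal projection of $y'$ onto a boundary flat. It is tight on $F+j$ and, by (4), admissible for $(j-1,F+j)$. The later layers receive the same inputs as if this block had started at $y''$. Induction completes the claim.

Take $(j,F)=(m,\emptyset)$. At every point, the full sweep agrees with one of finitely many affine 1-Lipschitz maps, namely the compositions of at most $2^m$ projections onto boundary flats.

On any segment, the sweep is continuous and piecewise affine. On each affine piece, it agrees with one of these maps at infinitely many points, and hence on the whole piece. Summing over the pieces shows that it is 1-Lipschitz. Since it fixes each $w\in\mathcal C$, inequality (1) holds with $K=1$. ∎

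### A.3 Proofs of Proposition 6 and Corollary 7

**Amplification.** The minimum defining $\rho$ is that of a feasible, bounded linear program, so it is attained. The tightened bounds are therefore feasible. By Theorem 4, the output $\hat y$ lies in $\mathcal C$ and satisfies $\|A(\hat y-y)\|_\infty\le\rho$. Every layer moves its input within the row space of $A$. Hence, for $w\in\mathcal C$,

$$\|\hat y-y\|\le\|A^+\|\sqrt m\,\rho\le\sqrt m\,\kappa(A)\|y-w\|.$$

The triangle inequality gives the stated bound.

**The formula for $\rho$.** A *circuit vector* is a nonzero vector $c$ of minimal support with $c^\top A=0$. Its support extends to a set of $r+1$ rows of rank $r$, and such a set determines $c$ up to scaling. There are thus at most $2\binom m{r+1}$ circuit vectors up to positive scaling. By Rockafellar (1970, Theorem 22.6), a nonempty compact box meets the range of $A$ if and only if every circuit vector $c$ has $\max_{z'\in\text{box}}c^\top z'\ge0$.

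The box tightened with a radius $\sigma$ is nonempty exactly when $\sigma\ge\|\operatorname{clip}(z)-z\|_\infty$. For a circuit vector $c$, put $s_i=u_i-z_i$ if $c_i>0$, and $s_i=z_i-l_i$ if $c_i<0$. Relabel its support as $1,\dots,e$ so that $s_1\le\dots\le s_e$. Since $c^\top z=0$, the condition for $c$ reads

$$0\le\sum_{i=1}^e|c_i|\min(\sigma,s_i)=\min_{0\le j\le e}\Big(\sum_{i\le j}|c_i|s_i+\sigma\sum_{i>j}|c_i|\Big).$$

The term $j=e$ is nonnegative by Assumption 1. Solving the other inequalities for $\sigma$ gives

$$\rho=\max\left\{\|\operatorname{clip}(z)-z\|_\infty,\ \max_c\max_{0\le j<e}\frac{-\sum_{i\le j}|c_i|s_i}{\sum_{i>j}|c_i|}\right\}.\tag{5}$$

**Universal approximation.** In both cases of Corollary 7, the amplification is bounded by a constant $K$ independent of $x$. In the second case, this holds because $\kappa(A(x))$ is continuous under constant rank and $\mathcal X$ is compact. For a feasible target $f^*$, (1) gives

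$$\|\mathcal P(f(x))-f^*(x)\|\le K\|f(x)-f^*(x)\|\quad\text{for all }x.$$

Take the supremum or the $L^p$ norm. In the latter case, measurability follows by splitting $\mathcal X$ into the finitely many measurable sets on which the family of independent sets is constant. ∎

### A.4 Proof of Theorem 9

Since $A$ is generic, the ring $\mathbb Q[A]$ generated by its entries is a polynomial ring and has unique factorization. For a nonempty independent set $I$, let $G_I=\det(A_IA_I^\top)$. This is a nonconstant polynomial.

**Lemma 14.** *Every irreducible factor of $G_I$ depends on exactly the rows in $I$. In particular, $G_I$ and $G_J$ are coprime for $I\neq J$.*

*Proof.* An irreducible factor $p$ depends only on rows in $I$, and on at least one of them, say row $j$. Suppose it does not depend on some row $i\in I$.

For $s\in\mathbb Q$, the substitution $a_j\mapsto a_j+sa_i$ is a ring automorphism that fixes $G_I$. It therefore sends $p$ to an irreducible factor $p_s$ of $G_I$. There are finitely many such factors up to scaling, so $p_s=\lambda p_{s'}$ for some $s\ne s'$. Setting $a_i=0$ shows that $\lambda=1$. The vectors $a_j+sa_i$ and $a_j+s'a_i$ can be assigned arbitrary values independently. Thus $p$ does not depend on row $j$, a contradiction. $\square$

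Consider a stack $H_{I_T}\circ\dots\circ H_{I_1}$ that is an enforcement layer, with identity layers $H_\emptyset$ omitted. All entries of its pseudoinverses lie in the ring

$$\mathcal R=\mathbb Q[A]\big[G_{I_1}^{-1},\dots,G_{I_T}^{-1}\big].$$

Fix a nonempty independent set $I$. Set $l_I=u_I=b$ and leave the other rows unbounded. Each layer is then linear in $(y,b)$, with coefficients in $\mathcal R$. The output at $y=0$ is $Mb$, for a matrix $M$ over $\mathcal R$ whose columns lie in the row space of $A$.

For any given $b$, the trajectory is unchanged if the infinite bounds are replaced by sufficiently large finite ones. These can also be chosen to keep any given solution $w$ of $A_Iw=b$ feasible. The argument below therefore needs only finite bounds.

Feasibility gives $Mb=A_I^+b+v$ with $v\in\ker A_I$. We show that $v=0$ in both settings of the theorem.

- If $I$ is a basis, then $v$ lies in both $\ker A$ and the row space of $A$. Hence $v=0$.
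- If the amplification is at most 1, apply (1) with $y=0$ and $w=A_I^+b-sv$. Since $A_I^+b\perp v$, this gives $(1+s)^2\|v\|^2\le\|A_I^+b\|^2+s^2\|v\|^2$. Letting $s\to\infty$ gives $v=0$.

In either setting $M=A_I^+$, and so

$$G_I^{-1}=\det(M^\top M)\in\mathcal R.$$

Thus $G_I$ divides a product of powers of $G_{I_1},\dots,G_{I_T}$. By Lemma 14, $I$ is one of $I_1,\dots,I_T$. Theorems 4 and 5 give the matching upper bounds. ∎

### A.5 Two Lemmas for General Closed Forms

The first lemma limits how often a closed form can oscillate. The second gives a constraint system that forces many oscillations.

**Lemma 15.** *Suppose the inputs of a closed form of depth $L$ and width $S$ are polynomials of degree at most 2 in $t\in\mathbb R$. Let $g(t)$ be an affine function of its outputs. Then $\mathbb R$ splits into at most $S^{10L^2}$ points and open intervals, on each of which $g$ has constant sign.*

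*Proof.* Call these points and intervals *cells*, and put $D_j=2S^{2j}$. We maintain the following invariant. On each cell, the outputs of stage $j$ are ratios of polynomials of degree at most $D_j$, with a common denominator $p_0$ that does not vanish on the cell. This holds for the inputs, with $j=0$ and a single cell.

Take a cell after stage $j-1$. A polynomial of degree at most $S$ in that stage's outputs equals $\tilde p(t)/p_0(t)^S$, with $\deg\tilde p\le SD_{j-1}$. For each output of stage $j$, take the polynomial $\tilde p$ belonging to its comparison or its denominator. Split the cell at the roots of those polynomials that are not identically zero. There are at most $S^2D_{j-1}=D_j$ roots, giving at most $2D_j+1$ cells.

On each new cell, every output is either constant or a ratio of polynomials of degree at most $SD_{j-1}$ with nonvanishing denominator. Multiplying the denominators restores the invariant.

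Finally, $g$ has a numerator of degree at most $D_L$ on each cell, and we split once more at its roots. The number of cells is at most

$$(2D_L+1)\prod_{j=1}^L(2D_j+1)\le5^{L+1}S^{L^2+3L}\le S^{L^2+6L+3}\le S^{10L^2}.\qquad\square$$

**Lemma 16.** *Let $q\ge2$ and $h\ge1$ be integers, and put $N=q^h$. There are systems $l(t)\le A_0y\le u(t)$ of each of the following sizes:*

- *(V) $h(q+1)$ variables and $h(q+1)+2h+1$ rows;*
- *(F) $3h$ variables and at most $2qh$ rows, provided $q\ge3$.*

*In each, $A_0$ is an integer matrix of full column rank whose rows have norm at most $N^3$. The bounds are polynomials of degree at most 2 in $t$. There is a linear function $\beta$ such that, for every $t\in\{0,\dots,N\}$:*

1. *the system is feasible, and in (V) its solutions have norm at most $\sqrt h$;*
2. *every $y$ that violates each constraint by at most $N^{-20}$ satisfies $|\beta(y)-(t\bmod2)|\le1/4$.*

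*Proof.* **The system.** Let $Q\subset\mathbb R^3$ be the convex hull of the points

$$P_i=\big(i,\ i\bmod2,\ i(q-i)\big),\qquad i=0,\dots,q.$$

Require $(\alpha_j,\beta_j,\gamma_j)\in Q$ for $j=1,\dots,h$, together with the $h+1$ equations

$$q^{h-1}\alpha_1=t,\qquad\alpha_{j+1}=q\beta_j\quad(j<h),\qquad\sum_{j=1}^hq^{2(h-j)}\gamma_j=t(N-t).\tag{6}$$

Set $\beta=\beta_h$.

In (V), the variables are the weights of $h$ convex combinations of the $P_i$. Each weight is constrained to $[0,1]$, and there are $h$ normalization equations. A solution consists of $h$ probability vectors, so its norm is at most $\sqrt h$.

In (F), the variables are the $3h$ coordinates. For $q\ge3$, the points $P_0,\dots,P_3$ are affinely independent. So $Q$ is a three-dimensional polytope with at most $q+1$ vertices, and Euler's formula gives at most $2q-2$ facets. Use one row per facet, with the minimum and maximum of that row over $Q$ as its bounds. Take each normal to be a cross product of two differences of the $P_i$. Its entries are integers of magnitude at most $q^3/2$, so its norm is at most $q^3$.

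Both matrices have the stated sizes and full column rank.

**Exact solutions.** Write the $j$th triple as $\mathbb E P_{X_j}$ for a random integer $X_j\in\{0,\dots,q\}$, and let $Y_j=X_j\bmod2$. Define

$$e_j=\alpha_j(q-\alpha_j)-\gamma_j-\beta_j(1-\beta_j)=\operatorname{Var}X_j-\operatorname{Var}Y_j.$$

For an independent copy $(X_j',Y_j')$, we have $2e_j=\mathbb E[(X_j-X_j')^2-(Y_j-Y_j')^2]$. Hence $e_j\ge0$, with equality exactly when $X_j$ is supported within two consecutive integers. Under the first $h$ equations of (6), telescoping gives

$$\sum_{j=1}^hq^{2(h-j)}e_j+\beta_h(1-\beta_h)=t(N-t)-\sum_{j=1}^hq^{2(h-j)}\gamma_j.\tag{7}$$

The last equation of (6) makes the right side zero. Since $\beta_h\in[0,1]$, every $e_j$ then vanishes.

Let $\Lambda(s)=\operatorname{dist}(s,2\mathbb Z)$, which interpolates parity linearly between integers. If $e_j=0$, then $\beta_j=\Lambda(\alpha_j)$. Since $\Lambda(q\Lambda(s))=\Lambda(qs)$, it follows that

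$$\beta_h=\Lambda(q^{h-1}\alpha_1)=t\bmod2.$$

To see that a solution exists, start with $\alpha_1=t/q^{h-1}\in[0,q]$. Successively choose $X_j$ on two consecutive integers with mean $\alpha_j$, and set $\alpha_{j+1}=q\beta_j$. Then all $e_j$ vanish and $\beta_h=\Lambda(t)\in\{0,1\}$. The left side of (7) is zero, so the last equation of (6) holds.

**Approximate solutions.** The number of variables satisfies $n_0\le h(q+1)\le N^2$. The first and last rows of (6) have entries of magnitude at most $N^2$, and hence norm at most $N^3$. Every other row has norm at most $q^3$.

Apart from the two large rows, a square submatrix uses at most $3h$ rows that are not coordinate vectors. In (V) only $2h-1$ such rows exist, and in (F) there are only $3h$ columns. Hadamard's inequality therefore bounds every subdeterminant by $\Delta=q^{9h}N^6=N^{15}$.

We use the sensitivity theorem of Cook et al. (1986) in the following form. Let $M$ be an integer matrix with $n_0$ columns and subdeterminants of magnitude at most $\Delta$. If $Mw\le b$ is feasible and $My\le b+\delta\mathbf 1$, then some solution $w$ satisfies $\|w-y\|_\infty\le n_0\Delta\delta$.

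Apply it to $M=[A_0;-A_0]$ with $\delta=N^{-20}$. This gives an exact solution within $N^{-3}$ of $y$ in each coordinate. The function $\beta$ is a sum of at most $q\le N$ coordinates, so its error is at most $N^{-2}\le1/4$. $\square$

Suppose a closed form, given $y=0$ and the bounds $l(t),u(t)$, meets the tolerance $N^{-20}$ for all $t\in\{0,\dots,N\}$. Then $\beta-\tfrac12$, evaluated at its output, alternates in sign at these $N+1$ points. They must lie in distinct cells of Lemma 15, so

$$S^{10L^2}>N.\tag{8}$$

### A.6 Proof of Theorem 11

**Lower bound.** Put

$$k=m-n,\qquad d=\min(n,k),\qquad h=\lfloor d/6\rfloor,\qquad q=\Big\lfloor\frac{m-d}{2h}\Big\rfloor.$$

Then $d\le11h$ and $q\ge\lfloor3(m-d)/d\rfloor\ge\max(3,m/d)$. Since $m/d\ge2$ and $h\le d\le m/2$, the number $N=q^h$ satisfies

$$N\le\Big(\frac mh\Big)^h\le\binom md=\binom mn\le\Big(\frac{\mathrm e\,m}d\Big)^d\le\Big(\frac md\Big)^{2.45d}\le N^{27}.$$

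If $k\le n$, take system (V). It has at most $2qh\le n$ variables and $2h+1\le k$ more rows than variables. If $n<k$, take system (F). It has $3h\le n$ variables and at most $2qh\le k$ rows.

Add new variables, each with its own coordinate row and bounds $[0,1]$, until there are $n$ variables. Then duplicate rows until there are $m$ rows. The resulting matrix has rank $n$. The tolerance in the theorem is at most $N^{-20}$, so (8) gives $S^{10L^2}>N\ge\binom mn^{1/27}$.

**Upper bound.** Choose $c\in\mathbb R^n$ outside the span of every set of $n-1$ rows. For each basis $B$, write $c=\sum_{i\in B}\lambda_ia_i$, where all $\lambda_i\neq0$. Define $y_B$ by $a_i^\top y_B=u_i$ when $\lambda_i>0$, and $a_i^\top y_B=l_i$ when $\lambda_i<0$. It is a linear function of the bounds.

At a maximizer of $c^\top y$ over the polytope $\mathcal C$, the vector $c$ is a positive combination of linearly independent outer normals of tight constraints. By the choice of $c$, there are $n$ of them. The maximizer is therefore one of the $y_B$, so at least one $y_B$ is feasible.

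The first stage computes every $y_B$ and its $2m$ violation indicators, which is at most $3m\binom mn$ numbers. The indicator $\phi_B$ of $y_B\in\mathcal C$ is a polynomial of degree $2m$ in these. The second stage returns $\sum_B\phi_By_B/\sum_B\phi_B$, which lies in $\mathcal C$ by convexity. ∎

### A.7 Proof of Theorem 12

Take system (V) with $q=2$ and $h=\lceil10L^2\log_2S\rceil$. Then $S^{10L^2}\le N\le S^{11L^2}$. The matrix $A_0$ has size $(5h+1)\times3h$, and $\|A_0\|\le\sqrt{5h+1}\,N^3\le N^5$. Since $8h+1\le n$, we can form a matrix with $n$ columns,

$$A=\begin{bmatrix}A_0&\varepsilon\,\mathrm{Id}_{5h+1}&0\end{bmatrix},\qquad\varepsilon=\frac{\|A_0\|}{\sqrt{\kappa^2-1}}\le\frac{N^6}{\kappa}.$$

Because $A_0$ has more rows than columns, the extreme eigenvalues of $AA^\top$ are $\varepsilon^2$ and $\|A_0\|^2+\varepsilon^2$. Thus $A$ has full row rank and $\kappa(A)=\kappa$.

Let a closed-form enforcement layer for $A$ have amplification $K$. Give it $y=0$ and the bounds $l(t),u(t)$, where $t\in\{0,\dots,N\}$. Write its output as $(p,s,s')$, following the three column blocks.

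By Lemma 16, there is a feasible point $w=(p^*,0,0)$ with $\|w\|\le\sqrt h\le N$. Inequality (1) gives $\|s\|\le KN$. The output is feasible, so

$$l(t)\le A_0p+\varepsilon s\le u(t).$$

Hence $p$ violates each constraint of system (V) by at most $\varepsilon KN\le KN^7/\kappa$.

If $K\le\kappa N^{-27}$, this violation is at most $N^{-20}$. Then (8) gives $S^{10L^2}>N$, contrary to the choice of $h$. Therefore

$$K>\kappa N^{-27}\ge\kappa S^{-297L^2}\ge\kappa S^{-300L^2}.\qquad∎$$
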